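# THE COST OF MINIMAXITY IN THE ESTIMATION OF MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two demands are commonly made of an estimator of many parameters. One is that its mean squared error should never exceed that of the natural estimator. The other is that it should exploit any smoothness, sparsity or similarity among the parameters. Estimators designed for the second purpose seldom satisfy the first. We shall show, for location parameters and for variances, that over a specified range of the parameters the first demand can be met exactly at an asymptotically negligible cost, whatever estimator was chosen to meet the second.

Stein [20] proved that the usual estimator of three or more normal means is inadmissible. James and Stein [10] gave an explicit improvement and stated that one exists for nonnormal errors with four moments. A general theorem is due to Brown [4], and high-dimensional risk bounds for nonnormal errors are given by Fathi, Goldstein, Reinert and Saumard [6]. Hodges and Lehmann [9] had earlier asked for the least Bayes risk compatible with a bound on the maximum risk. For normal errors, Berger [2] and Tan [21] constructed minimax estimators that approximate linear Bayes rules. George [7] and Bhagwat, Strawderman and George [3] constructed minimax estimators that do well near finitely many targets, and Leung and Barron [13] showed how to combine projection estimators. The compound decision theory of Robbins [17], developed for example by Jiang and Zhang [11], gives much greater savings but does not assert exact minimaxity. Koenker and Gu [12] limit the maximum risk of such rules to a level above the minimax value. All these results depend on the form of the estimator that is to be imitated. Here it will be an arbitrary measurable function.

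At the end of [10], James and Stein asked what can be said when no natural estimator is satisfactory. Their example, arising from circular Gaussian processes, was the estimation of $n$ variances from $\chi^2$ variables under relative squared error, where the obvious minimax estimator does badly for large $n$. Berger [1] and Das Gupta [5] later found estimators that dominate it. This left open how much of the performance of other procedures a minimax estimator can attain.

Section 2 reduces such questions to an inequality between Bayes risks. Section 3 treats $p$ location parameters with independent errors having a common positive density and four moments. It is shown that every estimator is matched, to within $o(p)$ on $\|\theta\|^2\le Kp$, by an admissible estimator whose risk nowhere exceeds that of the observation. When the errors and the likelihood ratios of their translates have all moments, sections 3 and 4 show that this extends to all balls of polynomial radius *if and only if the characteristic function of the errors has no simple real zero*. Section 5 treats the problem of the variances. Any $J$ estimators are matched simultaneously by one admissible minimax estimator. The excess risk is at most of order $n^{-1/4}(\log n)(1+\log J)^{1/2}$, times a factor no larger than the ratio of the extreme variances. Our estimators are obtained as solutions of convex minimization problems, and not in closed form. Section 6 lists some open questions.

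## 2. Formulation of the general problem of matching given estimators

Let $X$ have a density $f_\theta$, positive on a sample space that does not depend on $\theta\in\Theta\subset\mathbb R^p$. The risk of an estimator $\varphi$ is $R(\theta,\varphi)=E_\theta\|\varphi(X)-\theta\|^2$. Fix an estimator $\varphi_0$ with finite risk $R_0(\theta)$, and put $Z=\varphi_0(X)-\theta$. The *gain* of a square integrable function $h(X)$ is

$$R_0(\theta)-R(\theta,\varphi_0-h)=E_\theta\,(2h'Z-\|h\|^2).\tag{1}$$

Except in section 4, a prior $\pi$ is a nonnegative measure with finite support and arbitrary total mass. We write $E_\pi=\int E_\theta\,d\pi$, and $m=\int f_\theta\,d\pi$. Let $a=E_\pi(Z\mid X)$ be the posterior mean of $Z$. The greatest possible total gain is

$$\Gamma(\pi)=\max_h E_\pi(2h'Z-\|h\|^2)=E_\pi\|a\|^2,\tag{2}$$

so that the Bayes risk of $\pi$ is $\int R_0\,d\pi-\Gamma(\pi)$.

The following theorem uses the standard separation argument of decision theory; compare [9] and [19].

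**THEOREM 2.1.** *Let $c:\Theta\to[0,\infty]$. Suppose that for all priors $\pi_0,\dots,\pi_J$, with sum $\pi$,*

$$\sum_{j=1}^J\Gamma(\pi_j)-\Gamma(\pi)\le\sum_{j=1}^J\int c\,d\pi_j.\tag{3}$$

*Then for any estimators $\varphi_1,\dots,\varphi_J$ there is an admissible estimator $\varphi^*$ such that, for all $\theta$,*

$$R(\theta,\varphi^*)\le R_0(\theta),\qquad R(\theta,\varphi^*)\le\min_{1\le j\le J}R(\theta,\varphi_j)+c(\theta).\tag{4}$$

PROOF. Put $B_0=R_0$ and $B_j=R(\cdot,\varphi_j)+c$. Consider the conditions $R(\theta,\varphi)\le B_j(\theta)+\eta$, where $\eta>0$ and $B_j(\theta)<\infty$.

Any finite number of them can be satisfied. Otherwise, since risk is convex in $\varphi$, a separating hyperplane gives priors $\pi_0,\dots,\pi_J$, not all zero, with

$$\int R_0\,d\pi-\Gamma(\pi)>\sum_{j=0}^J\int B_j\,d\pi_j\ge\int R_0\,d\pi-\sum_{j=1}^J\Gamma(\pi_j)+\sum_{j=1}^J\int c\,d\pi_j,$$

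contrary to (3).

Fix $\theta_0$. Each condition defines a convex subset of $L^2(f_{\theta_0})$. It is closed by Fatou's lemma, because all the distributions have the same null sets, and so it is weakly closed. The sets corresponding to $j=0$ and $\theta=\theta_0$ are bounded. By weak compactness, the estimators satisfying (4) form a nonempty closed convex set.

Let $\varphi^*$ be the unique member of this set that minimizes $R(\theta_0,\varphi)$. An estimator everywhere at least as good as $\varphi^*$ belongs to the set and is also a minimizer. It therefore equals $\varphi^*$ almost everywhere, and $\varphi^*$ is admissible. ∎

When $0\ne\pi_j\le\pi$, we write $E_j$ for $E_{\pi_j}$, $m_j$ for its marginal density, and $w=m_j/m$. Then $0<w\le1$ and

$$E_\pi[wF(X)]=E_jF(X).\tag{5}$$

The function $w$ is the posterior probability that $\theta$ came from $\pi_j$. Our main step will be to show that it is insensitive to a change in a typical coordinate of $X$. This idea is related to the bound on total influence of Margulis [14], and to the use of small influences in coding theory by Reeves and Pfister [16]. We shall use the inequality

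$$y-x-x\log(y/x)\ge(\sqrt y-\sqrt x)^2,\qquad x,y>0,\tag{6}$$

which follows from $\log u\le2(\sqrt u-1)$.

## 3. The cost of minimaxity for many location parameters

Let $X=\theta+Z$ with $\theta\in\mathbb R^p$. The coordinates of $Z$ are independent with a known density $f$, not depending on $p$, and

$$f>0,\qquad EZ_1=0,\qquad EZ_1^2=1,\qquad EZ_1^4<\infty.\tag{7}$$

The natural estimator $\varphi_0(X)=X$ has constant risk $p$ and is minimax [8]. Thus an estimator is minimax exactly when its risk never exceeds $p$.

We say that minimaxity is *free on the radii* $r_p$ if there are numbers $\epsilon_p\to0$ with the following property. For every estimator $\varphi$ there is an admissible minimax estimator $\varphi^*$ such that

$$R(\theta,\varphi^*)\le R(\theta,\varphi)+\epsilon_p\,p\qquad\text{whenever }\|\theta\|\le r_p.\tag{8}$$

**THEOREM 3.1.** *Under (7), minimaxity is free on the radii $\sqrt{Kp}$ for every fixed $K$.*

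For example, take any sequence of prior distributions under which $\|\theta\|^2/p$ is bounded in probability, and let $\varphi$ be the Bayes estimator. It follows that admissible minimax estimators attain the Bayes risk to within $o(p)$.

For larger parameters there is an obstruction. Let $\hat f(\omega)=Ee^{i\omega Z_1}$. A real number $\omega$ is a *simple zero* if $\hat f(\omega)=0$ and $\hat f'(\omega)\neq0$.

**THEOREM 3.2.** *Suppose, in addition to (7), that*

$$Z_1\text{ and }f(Z_1-t)/f(Z_1)\text{ have finite moments of all orders, for each real }t.\tag{9}$$

*Then minimaxity is free on the radii $p^A$ for every fixed $A$ if and only if $\hat f$ has no simple real zero.*

Minimaxity is therefore free on all polynomial radii for normal, Laplace and logistic errors. For a mixture of two distinct normal distributions with a common variance, it is free if the weights are unequal and not if they are equal. It becomes free again when the equal mixture is convolved with itself, since the zeros are then double.

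The necessity is proved in section 4. For the rest we need three lemmas. In this section $C$ denotes constants depending only on $f$.

**LEMMA 3.1.** *Let $N(x)=p+\|x\|^2$. Under (7), for all sufficiently large $p$ and every prior $\pi$,*

$$\Gamma(\pi)\ge\frac{p^2}{16}\int\frac{d\pi(\theta)}{N(\theta)}.\tag{10}$$

PROOF. We bound the gain of $h=pX/(4N)$, where $N=N(X)$. This is a shrinkage of the kind used in [10]. Fix $i$, and obtain $\tilde X$ from $X$ by replacing $Z_i$ with an independent copy. Put $d=X_i-\tilde X_i$, $\tilde N=N(\tilde X)$ and $u_i=\tilde X_i^2/\tilde N$. Since $EZ_i=0$ and the pair $X,\tilde X$ is exchangeable,

$$E\frac{Z_iX_i}{N}=\frac12E\,d\Big(\frac{X_i}{N}-\frac{\tilde X_i}{\tilde N}\Big)=\frac12E\,\frac{d^2(\tilde N-\tilde X_i^2-X_i\tilde X_i)}{N\tilde N}\ge\frac12E\frac{d^2}{N}-E\frac{d^2u_i}{N}.$$

We have $E(d^2\mid Z)\ge1$ and $1/N\le2(1+\|Z\|^2/p)/N(\theta)$. Separate the term $Z_i^2/p$, and apply the Schwarz inequality to the rest, using $u_i\le1$ and the independence of $d$ from the other coordinates. This gives

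$$E[d^2u_i(1+\|Z\|^2/p)]\le C(Eu_i)^{1/2}+C/p.$$

Since $\sum_iEu_i\le1$, summation yields

$$E(Z'X/N)\ge\tfrac p2\,E(1/N)-C\sqrt p/N(\theta).$$

Also $\|h\|^2\le p^2/(16N)$, and $E(1/N)\ge1/(2N(\theta))$ by Jensen's inequality. The gain of $h$ is thus at least $(3/32-Cp^{-1/2})\,p^2/N(\theta)$. Now apply (2). ∎

**LEMMA 3.2.** *Assume (7), and let $T,\eta>0$. There are finitely many real numbers $c_l,t_l$ such that the remainder*

$$\rho(z)=zf(z)-\sum_lc_lf(z-t_l)\tag{11}$$

*satisfies $\sup_u\int_{u-T}^{u+T}|\rho|\le\eta$. If $\hat f$ has no simple real zero, they can be chosen so that $\int|\rho|\le\eta$.*

PROOF. Complex coefficients may be allowed, since we can take real parts at the end. Let $\mathcal I$ be the closed span in $L^1$ of the translates of $f$, and let $D$ be the zero set of $\hat f$, which is closed and symmetric. By Wiener's theorem [18, chapter 7], $\mathcal I$ contains every integrable function whose Fourier transform has compact support disjoint from $D$.

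Convolve $zf(z)$ with an approximate identity whose transform is smooth and has compact support. The result $g$ is as close to $zf(z)$ in $L^1$ as we wish. Its transform $\hat g$ is Lipschitz, has compact support, and vanishes wherever $\hat f'$ does.

Now $\hat f'$ vanishes at every accumulation point of $D$, so $\hat g=0$ almost everywhere on $D$. Multiplying $\hat g$ by smooth cutoffs with compact support in the complement of $D$, we obtain members of $\mathcal I$ that converge to $g$ in $L^2$. The $L^1$ norm on an interval of length $2T$ is at most $\sqrt{2T}$ times the $L^2$ norm, and the first assertion follows.

If there is no simple zero, $\hat g$ vanishes on all of $D$, and we use the argument of Beurling and Pollard [15]. Let a bounded function $v$ annihilate $\mathcal I$. By Wiener's theorem, the distribution $\hat v$ is supported in $D$. Put $v_\epsilon(z)=v(z)\chi(\epsilon z)$, where $\chi$ is a Schwartz function with $\chi(0)=1$ and with transform supported in $[-1,1]$. Then $\|v_\epsilon\|_2=O(\epsilon^{-1/2})$, and $\hat v_\epsilon$ is supported within distance $\epsilon$ of $D$, where $|\hat g|=O(\epsilon)$. As $\hat g$ has compact support, Plancherel's theorem gives $\int v_\epsilon g=O(\epsilon^{1/2})$. Hence $\int vg=0$, and $g\in\mathcal I$ by the Hahn–Banach theorem. ∎

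Now let $\pi_1\le\pi$, where $\pi_1$ has mass one and $\pi$ has mass at most $M$, and let $w=m_1/m$. We consider two cases:

(I) $M$ is fixed as $p\to\infty$;

(II) $M$ is bounded by a fixed polynomial in $p$, and (9) holds.

In case (II), suppose $U=\sum_i\psi(Z_i)$, where $\psi$ is fixed and $\psi(Z_1)$ has mean zero and all moments. Since $w\le1$ and $E_\pi w=1$, the inequalities of Hölder and Marcinkiewicz–Zygmund give

$$E_\pi[w|U|]\le(M\,E|U|^s)^{1/s}=O(M^{1/s}p^{1/2})=O(p^{2/3})\tag{12}$$

when $s$ is chosen large enough.

**LEMMA 3.3.** *Fix $t$, and let $w_i=w(X+te_i)$, where $e_i$ is the $i$th coordinate vector. In either case, uniformly in the priors,*

$$\sum_iE_\pi|w_i-w|=o(p).\tag{13}$$

PROOF. Put $W=\sum_i[f(Z_i-t)/f(Z_i)-1]$. The terms are independent and identically distributed with mean zero, and a change of variable shows that

$$\sum_iE_\theta[F(X+te_i)-F(X)]=E_\theta[F(X)W].\tag{14}$$

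In case (I), write $(w_i-w)^2=w_i^2-w^2-2w(w_i-w)$. By (5), (14) and the law of large numbers in $L^1$,

$$\sum_iE_\pi(w_i-w)^2=E_\pi[w^2W]-2E_1[wW]\le(M+2)E|W|=o(p).$$

The Schwarz inequality gives (13).

In case (II), let $L=-\log w$. The probability under $m_1$ that $L>u$ is at most $Me^{-u}$, so $E_1L^2=O(\log^2p)$. By (5), (6), (12) and (14),

$$\sum_iE_\pi(\sqrt{w_i}-\sqrt w)^2\le\sum_iE_\pi\Big[w_i-w-w\log\frac{w_i}{w}\Big]=E_\pi[wW]+E_1[LW]=O(p^{2/3}).$$

Moreover $\sum_iE_\pi(w_i+w)=2p+E_\pi[wW]=O(p)$. Again the Schwarz inequality gives (13). ∎

PROOF OF THEOREM 3.1 AND OF THE SUFFICIENCY IN THEOREM 3.2. Write $r_p^2=Kp$, where $K$ is fixed in the first theorem and polynomially bounded in the second. Apply theorem 2.1 with $J=1$, taking $c=\epsilon p$ on the ball and $c=\infty$ outside it. By homogeneity it is enough to show that

$$\Gamma(\bar\pi)\ge\Gamma(\pi_1)-o(p),\tag{15}$$

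uniformly over priors $\pi_1$ of mass one on the ball and priors $\bar\pi\ge\pi_1$. We may suppose that $\Gamma(\bar\pi)\le\Gamma(\pi_1)\le p$. Then (10) gives

$$\int\frac{d\bar\pi(\theta)}{N(\theta)}\le\frac{16}{p}.\tag{16}$$

Fix $B\ge2$ and put $T=B\sqrt{K+1}$. Let $\pi$ be the restriction of $\bar\pi$ to $\|\theta\|\le B^2T\sqrt p$. Then $\pi\ge\pi_1$, and by (16) its mass is at most $M=16(1+B^4T^2)$. Thus case (I) applies in the first theorem and case (II) in the second.

Let $a=E_\pi(Z\mid X)$, $b=E_1(Z\mid X)$ and $w=m_1/m$. Define

$$\beta_i=b_i\,\mathbf 1\{|b_i|\le B,\ |X_i|\le T,\ \|X\|\le T\sqrt p\}.$$

By Chebyshev's inequality, the probability under $m_1$ that the indicator vanishes, averaged over $i$, is at most $3/B^2$. Since $E_1b_i^4\le EZ_1^4$, it follows that

$$E_1\|b-\beta\|^2\le Cp/B.\tag{17}$$

We bound $\Gamma(\bar\pi)$ from below by the gain of $h=w\beta$.

First consider $\|\theta\|>B^2T\sqrt p$. Then $h$ vanishes unless $\|Z\|\ge\|\theta\|/2\ge\sqrt p$, and $\|h\|\le B\sqrt p$. The gain at $\theta$ is therefore at least

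$$-3B^2\sqrt p\;E\big[\|Z\|;\ \|Z\|\ge\|\theta\|/2\big]\ge-CB^2p^{5/2}\|\theta\|^{-3}.$$

By (16), the total gain under $\bar\pi-\pi$ is at least $-Cp/T\ge-Cp/B$.

Under $\pi$, by (5), the gain is

$$E_1(2\beta'a-w\|\beta\|^2)\ge\Gamma(\pi_1)-E_1\|b-\beta\|^2-2E_1\beta'(b-a).$$

Together with (17), these bounds give

$$\Gamma(\bar\pi)\ge\Gamma(\pi_1)-\frac{Cp}{B}-2B\sum_iE_1\big[|a_i-b_i|;\ |X_i|\le T\big].\tag{18}$$

It remains to show that, for fixed $B$, the last sum is $o(p)$. Take a representation (11), and put $\varrho=\rho/f$. Then

$$m(x)a_i(x)=\sum_lc_l\,m(x-t_le_i)+m(x)E_\pi[\varrho(Z_i)\mid X=x].$$

The same formula holds for $m_1b_i$, with $\pi_1$ in place of $\pi$. Multiply the first formula by $w(x)$, subtract the second, and integrate the absolute value over $|x_i|\le T$. We obtain

$$\begin{aligned}E_1\big[|a_i-b_i|;\ |X_i|\le T\big]\le{}&\sum_l|c_l|\,E_\pi|w(X+t_le_i)-w(X)|\\&+E_\pi\big[w|\varrho(Z_i)|;\ |X_i|\le T\big]+E_1\big[|\varrho(Z_i)|;\ |X_i|\le T\big].\end{aligned}\tag{19}$$

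For any fixed representation, the first term has sum $o(p)$ over $i$, by lemma 3.3.

In case (I), $T$ and $M$ are fixed. By the first part of lemma 3.2, we can make the last two terms together at most $(M+1)\eta$ for every $i$.

In case (II), use the second part of that lemma and drop the restriction on $X_i$. By (9), $\varrho(Z_1)$ has all moments, and $E|\varrho(Z_1)|\le\eta$. Applying (12) to the centered sum of the $|\varrho(Z_i)|$, we see that the last two terms have sum at most $2\eta p+O(p^{2/3})$.

In both cases $\eta$ is arbitrary, so the sum in (18) is $o(p)$, uniformly in the priors. Letting $p\to\infty$ and then $B\to\infty$ proves (15). ∎

## 4. Some location problems where minimaxity is not free

A simple zero allows a periodic pattern in the parameters to be useful for estimation while remaining almost undetectable. In that case even a fixed coordinatewise rule cannot be matched.

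**THEOREM 4.1.** *Assume (7), and let $\omega$ be a simple zero of $\hat f$. Put*

$$\psi(x)=E[Z_1\sin\omega(x-Z_1)],$$

*and let $\varphi$ have coordinates $X_i-\psi(X_i)$. If $r_p/p\to\infty$, then every sequence of minimax estimators $\varphi_p^*$ satisfies*

$$\liminf_{p\to\infty}\ \frac1p\sup_{\|\theta\|\le r_p}\big[R(\theta,\varphi_p^*)-R(\theta,\varphi)\big]\ge\frac12|\hat f'(\omega)|^2.\tag{20}$$

PROOF. Let $g$ be the normal density with mean zero and variance $\tau=r_p^2/(2p)$, so that $\tau/p\to\infty$. Let the coordinates of $\theta$ be independent, with density $g(u)$ under $\pi_0$ and density $(1+\sin\omega u)g(u)$ under $\pi_1$. Under either prior $\|\theta\|^2/\tau$ is $\chi_p^2$, so $\|\theta\|\le r_p$ with probability tending to one.

The function $\psi$ is a sinusoid of amplitude $|\hat f'(\omega)|$. Because $\hat f(\omega)=0$,

$$E\sin\omega(x-Z_1)=0\qquad\text{for all }x.\tag{21}$$

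As $\tau\to\infty$, the distribution $g$ becomes uniform modulo the period. Hence the average gain of $\varphi$ per coordinate under $\pi_1$ tends to the mean over one period in $x$ of

$$E\big[(1+\sin\omega(x-Z_1))(2Z_1\psi(x)-\psi(x)^2)\big]=\psi(x)^2.$$

That mean is $|\hat f'(\omega)|^2/2$.

Next let $\mu_0,\mu_1$ be the densities of $X_1$ under the two priors, and put $v=\sqrt g$. With norms taken in $L^2$ of the distribution of $Z_1$, (21) gives

$$|\mu_1(x)-\mu_0(x)|\le E|g(x-Z_1)-\mu_0(x)|\le4\sqrt{\mu_0(x)}\;\|v(x-Z_1)-v(x)\|_2.$$

For the second inequality, factor the difference of squares and use $\sqrt{\mu_0(x)}=\|v(x-Z_1)\|_2$. It follows that

$$\int\frac{(\mu_1-\mu_0)^2}{\mu_0}\le16\int\Big(\frac{dv}{dx}\Big)^2dx=\frac4\tau.$$

Since $p/\tau\to0$, the total variation distance between the two distributions of the whole vector $X$ tends to zero.

Let $a=E_0(Z\mid X)$. Its coordinates satisfy

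$$E_0|a_i|=\int\big|E\,Z_1\{g(x-Z_1)-g(x)\}\big|\,dx\le\int\Big|\frac{dg}{dx}\Big|\,dx\to0.$$

Their fourth moments are bounded, so $E_0\|a\|^2=o(p)$.

Write $\varphi_p^*=X-h$. Minimaxity implies $E_0(2h'a-\|h\|^2)\ge0$, and so $E_0\|h\|^2\le4E_0\|a\|^2=o(p)$. Thus $\|h\|/\sqrt p\to0$ in probability under $\pi_0$, and therefore also under $\pi_1$. But

$$2h'Z-\|h\|^2\le\min(\|Z\|^2,\,2\|h\|\|Z\|),$$

and $\|Z\|^2/p$ is uniformly integrable. The average gain of $\varphi_p^*$ under $\pi_1$ is therefore $o(p)$.

The average under $\pi_1$ of $R(\theta,\varphi_p^*)-R(\theta,\varphi)$ is consequently $p|\hat f'(\omega)|^2/2+o(p)$. This difference never exceeds $p$, and the complement of the ball has probability tending to zero. This proves (20), and completes the proof of theorem 3.2. ∎

## 5. Simultaneous estimation of many variances

We turn to problem (iv) in section 6 of [10]. We observe independent variables $S_i$, distributed as $\sigma_i^2\chi_k^2$ with $\sigma_i>0$, for $i=1,\dots,n$. The risk is

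$$\bar R(\sigma,\varphi)=\frac{E\sum_i(\varphi_i-\sigma_i^2)^2}{\sum_i\sigma_i^4}.\tag{22}$$

The estimator $S_i/(k+2)$ has constant risk $2/(k+2)$ and is minimax [10]; this value is forced by letting one variance dominate the others. Put

$$\kappa(\sigma)=\frac{\sum_i\sigma_i^6}{\big(\prod_i\sigma_i^2\big)^{1/n}\sum_i\sigma_i^4}.\tag{23}$$

This quantity is unchanged by a common change of scale. By Chebyshev's sum inequality and the inequality of the means, it lies between $1$ and $\max\sigma_i^2/\min\sigma_i^2$. It can remain bounded even when that ratio does not.

**THEOREM 5.1.** *Let $n\ge2$ and $k\ge1$, and let $\varphi_1,\dots,\varphi_J$ be arbitrary estimators. There is an admissible estimator $\varphi^*$ such that, for all $\sigma$,*

$$\bar R(\sigma,\varphi^*)\le\min\left\{\frac2{k+2},\ \ \min_j\bar R(\sigma,\varphi_j)+C_k\,\kappa(\sigma)\,\frac{(\log n)\sqrt{1+\log J}}{n^{1/4}}\right\},\tag{24}$$

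*where $C_k$ depends only on $k$.*

PROOF. In this proof constants depend only on $k$. Put $\alpha=k/2$ and $\theta_i=2\sigma_i^2$. Then $S_i=\theta_iG_i$, where the $G_i$ are independent gamma variables of shape $\alpha$. We estimate $\theta$, taking $\varphi_0=S/(\alpha+1)$, for which $R_0=\|\theta\|^2/(\alpha+1)$. Let $q$ and $Q$ be the geometric means of the $\theta_i$ and of the $S_i$, and put

$$\lambda=n^{-1/4}(\log n)\sqrt{1+\log J}.$$

It is enough to verify (3) with $c(\theta)=C\lambda\sum_i\theta_i^3/q$.

Since $\kappa\ge1$, we have $\sum\theta_i^3/q\ge\|\theta\|^2$. Also $\Gamma(\pi_j)\le\int\|\theta\|^2d\pi_j$. Thus (3) is trivial for $n\le3$ if $C$ is large, and we assume $n\ge4$. The formula for the moments of a gamma variable then gives

$$C^{-1}\theta_i^uq^v\le E_\theta[S_i^uQ^v]\le C\theta_i^uq^v,\qquad0\le u\le3,\ -1\le v\le2.\tag{25}$$

We first find a substitute for lemma 3.1, using a variant of the geometric mean correction of Das Gupta [5]. Let $\gamma=1/\log n$, which is less than one, and let $h_i=-\epsilon S_i^{1-\gamma}Q^\gamma$. Weighting the distribution by $S_i^{1-\gamma}Q^\gamma$ changes the shape of $G_i$ to $\alpha+1-\gamma+\gamma/n$. Hence

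$$E_\theta[h_iZ_i]=\epsilon\,\frac{\gamma(1-1/n)}{\alpha+1}\,\theta_i\,E_\theta[S_i^{1-\gamma}Q^\gamma]\ge C^{-1}\epsilon\gamma\,q^\gamma\theta_i^{2-\gamma}.$$

Since $\sum\theta_i^{2-\gamma}\ge nq^{2-\gamma}$, we also have

$$E_\theta\|h\|^2\le C\epsilon^2q^{2\gamma}\sum_i\theta_i^{2-2\gamma}\le C\epsilon^2q^\gamma\sum_i(\theta_i^{2-\gamma}+q^{2-\gamma})\le2C\epsilon^2q^\gamma\sum_i\theta_i^{2-\gamma}.$$

Taking $\epsilon$ to be a small multiple of $\gamma$, we obtain a gain of at least $C^{-1}\gamma^2q^\gamma\sum\theta_i^{2-\gamma}$. Furthermore, with $r=2-\gamma$,

$$q\|\theta\|\le q\Big(\sum_i\theta_i^r\Big)^{1/r}\le n^{1/r-1}q^\gamma\sum_i\theta_i^r\le\sqrt{e/n}\;q^\gamma\sum_i\theta_i^r.$$

Therefore every prior satisfies

$$\int q\|\theta\|\,d\pi\le Cn^{-1/2}(\log n)^2\,\Gamma(\pi).\tag{26}$$

Now let $\pi=\pi_0+\dots+\pi_J$, and fix $j\ge1$ with $\pi_j\ne0$. Put

$$w=m_j/m,\qquad L=-\log w,\qquad x_i=E_j(\theta_i\mid S),\qquad y_i=E_\pi(\theta_i\mid S).$$

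As the priors have finite support, $L$ grows at most linearly, and all expectations below are finite. Let $S^{(i)}=S+\theta_i\xi e_i$, where $\xi$ is an independent standard exponential variable. The gamma density satisfies

$$f_\theta(s)e^{-t/\theta_i}=(1+t/s_i)^{1-\alpha}f_\theta(s+te_i).$$

Applying this identity first under $\pi_j$ and then under $\pi$, we find

$$m_j(s)\,E_j\Big[\frac{\theta_i}{w(S^{(i)})}\,\Big|\,S=s\Big]=\int_0^\infty(1+t/s_i)^{1-\alpha}m(s+te_i)\,dt=m(s)y_i(s).$$

In other words, $y_i=E_j[\theta_i\exp\{L(S^{(i)})-L(S)\}\mid S]$. Jensen's inequality, for the conditional distribution weighted by $\theta_i/x_i$, gives

$$x_i\log(y_i/x_i)\ge E_j\big[\theta_i\{L(S^{(i)})-L(S)\}\mid S\big].\tag{27}$$

Weighting the distribution of $S$ by $Q$ leaves the $G_i$ independent and changes their shape to $\bar\alpha=\alpha+1/n$. Adding $\xi$ then raises the shape of $G_i$ by one, which is the same as weighting further by $G_i/\bar\alpha$. Thus

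$$E_\theta\big[Q(S)\,\theta_iF(S^{(i)})\big]=E_\theta\big[Q(S)\,S_iF(S)\big]/\bar\alpha.\tag{28}$$

Let $V=\sum_i(S_i/\bar\alpha-\theta_i)$. Under the weighted distribution it has mean zero and variance $\|\theta\|^2/\bar\alpha$, so that

$$E_\theta[Q|V|]\le Cq\|\theta\|.\tag{29}$$

From (27), (28) and (5),

$$\sum_iE_j[Qx_i\log(y_i/x_i)]\ge E_j[QLV]=E_\pi[QwLV].$$

Also $E_j[Qy_i]=E_\pi[Qw\theta_i]$, while (28) with $F=1$ gives $E_j[Qx_i]=E_j[Q\theta_i]=E_\pi[QwS_i]/\bar\alpha$. Hence

$$\sum_iE_j[Q(y_i-x_i)]=-E_\pi[QwV].$$

By (6),

$$H_j:=\sum_iE_j\big[Q(\sqrt{y_i}-\sqrt{x_i})^2\big]\le E_\pi\big[Q|V|\,w(1-\log w)\big].$$

As $j$ varies, the functions $w=m_j/m$ have sum at most one, so the sum of the $w(1-\log w)$ is at most $1+\log(J+1)$. Combining this with (26) and (29), we obtain

$$\sum_jH_j\le C\lambda^2\,\Gamma(\pi).\tag{30}$$

Finally, for positive $x,y,s$,

$$(x-s)^2-(y-s)^2\le6|\sqrt x-\sqrt y|(x+s)^{3/2}\le\frac Q\lambda(\sqrt x-\sqrt y)^2+\frac{9\lambda}{Q}(x+s)^3.\tag{31}$$

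Indeed, if the left side is positive, then $|x+y-2s|\le2(x+s)$ and $y\le2(x+s)$, and the first inequality follows by factoring.

Apply (31) with $x=x_i$, $y=y_i$ and $s=S_i/(\alpha+1)$. By Jensen's inequality and (25), $E_j[(x_i+s)^3/Q]\le C\int\theta_i^3q^{-1}d\pi_j$. Since $\Gamma(\pi)\ge\sum_{j\ge1}E_j\|a\|^2$, where $a_i=S_i/(\alpha+1)-y_i$, (30) gives

$$\sum_{j=1}^J\Gamma(\pi_j)-\Gamma(\pi)\le C\lambda\,\Gamma(\pi)+C\lambda\sum_{j=1}^J\int\frac{\sum_i\theta_i^3}{q}\,d\pi_j.$$

If the left side is positive, then $\Gamma(\pi)\le\sum_{j\ge1}\int\|\theta\|^2d\pi_j$, and the first term on the right is absorbed in the second. This proves (3). Division of (4) by $\|\theta\|^2$ gives (24). ∎

The following consequence shows that the poor behavior noticed in [10] can be removed without giving up minimaxity.

**COROLLARY 5.1.** *For fixed $k$ there is a single sequence of admissible minimax estimators with both of the following properties.*

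(a) *Uniformly when the variances lie in any fixed compact subinterval of $(0,\infty)$, its risk exceeds by at most $o(1)$ that of the best rule $\hat\sigma_i^2=t(S_i)$, where $t$ may be chosen with knowledge of $\sigma$.*

(b) *Its risk tends to zero whenever $\sigma_i^2=s(i/n)$ for a fixed positive continuous function $s$ on $[0,1]$.*

PROOF. For variances in $[1/K,K]$, with $K$ an integer, we need only consider rules $t$ with values in that interval. Their one-dimensional risk functions are uniformly bounded and equicontinuous there, and so form a totally bounded set in the supremum norm. Choose a countable dense subset for each $K$, and list all the corresponding rules as $t_1,t_2,\dots$.

Apply theorem 5.1 to the first $n$ of these rules and to one further estimator, which averages $S_i/k$ over consecutive blocks of length of order $\sqrt n$. In both (a) and (b), $\kappa$ is bounded, so the excess in (24) tends to zero. Total boundedness gives (a). In (b), the block averages have bias and variance tending uniformly to zero. ∎

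## 6. Some unsolved problems

(i) Can $\varphi^*$ be obtained from the given estimators by a formula that is practical to compute?

(ii) Does theorem 3.1 hold for densities that vanish somewhere, in particular for uniform errors? Positivity was essential in (14).

(iii) When $\hat f$ has a simple zero, minimaxity is free on radii of order $\sqrt p$ and is not free on radii of larger order than $p$. Where does the change take place?

(iv) What is the best power of $n$ in (24), and what is the best dependence on $\kappa$?
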